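\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wn}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{\Large Necessary and Sufficient Conditions for Moment Stabilization of Leader-Follower Networked Systems with Arbitrarily Small Inputs and I.I.D. Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a linear leader-follower networked system (LFNS) can be kept bounded in $r$th moment, $r\geq1$, by inputs of arbitrarily small amplitude. The network is acyclic, and each agent observes only itself and the agents that lead it. The additive noises are zero-mean, nondegenerate, i.i.d. in time and independent across agents. Firstly, stabilization is shown to be possible if and only if every agent is stabilizable by its own input, no eigenvalue lies outside the closed unit disc, and each noise satisfies an explicit moment condition fixed by the Jordan structure downstream of it. Arbitrary Jordan blocks on the unit circle are allowed, a case that had been left open even for one controller and Gaussian noise. Secondly, if these conditions hold and the largest such block has size $\nu\geq1$, the least achievable $r$th moment under a small input bound $\varepsilon$ has exact order $\varepsilon^{-(2\nu-1)r}$. For Gaussian noise, the best tail is then stretched exponential with exponent $1/\nu$. Thirdly, if the conditions hold and all noise moments are finite, no communication is needed: a noisy detectable measurement of each agent's own state suffices. Finally, the results are applied to the linear tracking error model of a leader-follower autonomous underwater vehicle (LF-AUV) system.
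\end{abstract}

\section{Introduction}

In decentralized stochastic control, several agents pursue a common goal with different information. Much of the theory rests on partial nestedness \cite{hc1972}, under which linear strategies are optimal for linear quadratic Gaussian problems. Explicit state feedback solutions are known for two agents \cite{sl2010}, for partially ordered agents \cite{sp2013}, and for networks with delays \cite{ll2015}. Output feedback and non-Gaussian noise were studied in \cite{nl2014,am2020}. Recently, Luo, Wang and Qi \cite{lwq2025} treated an LFNS with one leader and one follower by orthogonal decomposition. They gave conditions under which the discounted optimal law is stabilizing, and applied it to a pair of AUVs.

This paper takes up the stabilization problem of \cite{lwq2025} when the actuators have limited amplitude. The limit changes the problem. Under Gaussian noise, a linear law exceeds every input bound with positive probability. Moreover, a follower that is thrown far from its reference must return at a limited rate, and its leader cannot help because it does not see what happened.

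Earlier work on bounded inputs mostly concerns a single controller. Firstly, a noise-free linear system can be globally stabilized by bounded feedback exactly when it is stabilizable and has no exponentially unstable mode \cite{t1992,ssy1994,yss1997}. Subsequently, it was recognized that an exponentially unstable mode excited by unbounded noise cannot be held by bounded inputs; see \cite{ne2004}. Finally, mean square boundedness was achieved in \cite{rcmhl2010} for Lyapunov stable systems and independent noises with bounded fourth moments. This was extended to arbitrarily small input bounds in \cite{crhl2012}, and Lyapunov stability became a standard hypothesis in stochastic predictive control with hard input bounds \cite{hccrl2012}. Neutrally stable plants and the double integrator under Gaussian disturbances are treated in \cite{sss2012}. The case of general Jordan blocks on the unit circle was left open in \cite{crhl2012} and, to our knowledge, has remained so. There are three difficulties: (1) the free motion grows polynomially, so a bounded input cannot make a norm of the state decrease at each step; (2) a typical noise sample is larger than the input, so the noise cannot be treated as a small disturbance; and (3) in a network, each noise can be answered only by the agents that observe it.

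The open case is the natural one for an LFNS. A single integrator that drives another already creates a Jordan block of size two. Each AUV in \cite{lwq2025} is a double integrator along each axis, and the coupling from leader to follower can create a block of size four.

The contributions are as follows. For acyclic networks with independent, nondegenerate, zero-mean i.i.d. noises, Theorem \ref{th2} gives necessary and sufficient conditions for a bounded $r$th moment under every positive input bound. The moment condition is exact, including its critical exponent, and it can be strictly stronger than the condition for a centralized controller. Under these conditions, Theorem \ref{th3} gives matching upper and lower bounds on the error for small inputs. Theorem \ref{th4} removes all communication when the noises have finite moments of every order and each agent is detectable from its own output.

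Several tools are borrowed. The splitting of the state by noise source comes from \cite{sl2010,sp2013,ll2015,lwq2025}. The Lyapunov function is Korobov's controllability function \cite{k1979}. The need for one extra noise moment goes back to the theorem of Kiefer and Wolfowitz on queues \cite{kw1956}. The new step is to show that Korobov's function, evaluated along the noisy closed loop, is dominated by the waiting time of a stable queue, and that no admissible strategy can work under a weaker moment condition.

Section \ref{s2} states the problem and constructs the Lyapunov function. Section \ref{s3} decomposes the network, and Section \ref{s4} controls one component. Section \ref{s5} proves the main results. Sections \ref{s6} and \ref{s7} contain the LF-AUV application and an example. Section \ref{s8} gives the conclusion.

{\bf Notation}: $|\cdot|$ is the Euclidean norm, $a^+=\max\{a,0\}$, and $^{\top}$ and $^*$ denote the transpose and the conjugate transpose. $\rho(\cdot)$ is the spectral radius, and a matrix is Schur if $\rho<1$. The letters $c,C$ denote positive constants that may change from line to line and never depend on time.

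\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{Problem Formulation}

The agents $0,\ldots,n$ carry a partial order $\preceq$, where $j\prec i$ means that $j$ leads $i$. Consider the LFNS
\begin{equation}\label{sys}
x_i(k+1)=\sum_{j\preceq i}\big[A_{ij}x_j(k)+B_{ij}u_j(k)\big]+w_i(k)
\end{equation}
with a deterministic initial state. Its compact form is
\[
x(k+1)=Ax(k)+Bu(k)+w(k).
\]
For a suitable numbering of the agents, $A$ and $B$ are block triangular. The information set of agent $i$ is
\[
\mathcal S_i(k)=\{x_j(0),\ldots,x_j(k),u_j(0),\ldots,u_j(k-1):j\preceq i\}.
\]
The structure in \cite{lwq2025} is the case $n=1$, $0\prec1$. The case $n=0$ is centralized control.

\begin{assumption}\label{as1}
The vectors $w_j(k)$ are mutually independent, and $w_j(k)$ has the law of a fixed integrable vector $w_j$ with $\E w_j=0$. For every real $a\neq0$, $a^\top w_j$ is not almost surely zero.
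\end{assumption}

\begin{definition}
A strategy is $\varepsilon$-admissible if each $u_i(k)$ is a Borel function of $\mathcal S_i(k)$ and $|u_i(k)|\leq\varepsilon$ on every trajectory. The LFNS is $(r,\varepsilon)$-stabilizable if some $\varepsilon$-admissible strategy gives $\sup_k\E|x(k)|^r<\infty$ for every $x(0)$.
\end{definition}

\begin{problem}\label{pr1}
Under Assumption \ref{as1}, and for a given $r\geq1$, characterize the systems that are $(r,\varepsilon)$-stabilizable for every $\varepsilon>0$. Determine how the least achievable moment depends on $\varepsilon$.
\end{problem}

\subsection{Critical Chains and a Lyapunov Function}

On $\mathbb C^m$, let $N$ be the shift given by $(N\xi)_1=0$ and $(N\xi)_h=\xi_{h-1}$ for $h\geq2$. Put
\[
b=(1,0,\ldots,0)^\top,\qquad H=\operatorname{diag}(1,\ldots,m),
\]
and $\wn{\xi}=\max_h|\xi_h|^{1/h}$. The function $\wn{\cdot}$ is subadditive, and $\wn{t^H\xi}=t\wn{\xi}$ for $t>0$.

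Let $F$ be a real square matrix with $\rho(F)\leq1$. Each Jordan block of size $m$ with eigenvalue $\mu$, $|\mu|=1$, gives a linear map $z\mapsto\xi(z)\in\mathbb C^m$ such that
\begin{equation}\label{chain}
\xi(Fz)=\mu(I+N)\xi(z).
\end{equation}
We call $\xi$ a \emph{critical chain} of length $m$. We fix one chain for each such block, real for $\mu=\pm1$ and in conjugate pairs otherwise. Together with the spectral projection onto the stable subspace, these chains form a coordinate system.

\begin{definition}
The pair $(F,w)$ satisfies condition $(M_r)$ if $\E|w|^r<\infty$ and, for each critical chain $\xi$ of $F$, of length $m$,
\begin{equation}\label{mom}
\E|\xi_h(w)|^{(mr+1)/h}<\infty,\qquad h=1,\ldots,m.
\end{equation}
\end{definition}

Note that \eqref{mom} is equivalent to $\E\wn{\xi(w)}^{mr+1}<\infty$. The next lemma supplies a function $V$ that measures the time needed to bring a chain to rest.

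\begin{lemma}\label{le1}
For each $m$ there are continuous functions $V:\mathbb C^m\to[0,\infty)$ and $\varphi:\mathbb C^m\to\mathbb C$, with $\varphi$ bounded and commuting with conjugation, that have the following properties. Here $\Phi(\xi)=\xi+N\xi+b\varphi(\xi)$, and the constants depend only on $m$.
\begin{itemize}
\item[1)] $c\wn{\xi}\leq V(\xi)\leq C\wn{\xi}$, and $V(\mu\xi)=V(\xi)$ if $|\mu|=1$.
\item[2)] $|V(\Phi(\xi))-V(\xi)+1|\leq C/(1+V(\xi))$.
\item[3)] $|V(\xi+\omega)-V(\xi)|\leq C\wn{\omega}$.
\item[4)] If $t=V(\xi)>0$, there is a real-linear functional $\ell_\xi$ with $|\ell_\xi(\omega)|\leq C\sum_h|\omega_h|t^{1-h}$ and
\[
|V(\xi+\omega)-t-\ell_\xi(\omega)|\leq C\Big(\frac{\wn{\omega}^2}{t}+\frac{\wn{\omega}^{m+1}}{t^m}\Big).
\]
\item[5)] If $V(\xi)\geq2$, then $|\varphi(\xi+\omega)-\varphi(\xi)|\leq C\wn{\omega}/V(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
We follow the construction of \cite{k1979}. The vector $\gamma(s)=e^{-Ns}b$ has entries $(-s)^{h-1}/(h-1)!$. Hence the matrices
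\[
\Gamma=\int_0^1\gamma\gamma^\top ds,\qquad W=\int_0^1(1-s)\gamma\gamma^\top ds
\]
are positive definite. Integration by parts gives the first identity below, and $W_{hl}=\Gamma_{hl}/(h+l)$ gives the second:
\begin{equation}\label{gram}
NW+WN^\top=bb^\top-\Gamma,\qquad HW+WH=\Gamma.
\end{equation}
Let $P=W^{-1}$. For $\xi\neq0$ and $\theta=t^{-H}\xi$, the derivative of $\theta^*P\theta$ in $t$ is $-t^{-1}\theta^*P\Gamma P\theta<0$. Thus $\theta^*P\theta$ decreases from $\infty$ to $0$, and exactly one $t>0$ puts $\theta$ on the compact set $\mathbb S=\{\theta^*P\theta=1\}$. Define $V(\xi)$ to be this $t$, set $V(0)=0$, and let
\[
\varphi(\xi)=-\tfrac12b^\top P\,\big(\max\{V(\xi),1\}\big)^{-H}\xi.
\]
Then $V(t^H\xi)=tV(\xi)$, property 1) holds, and $\varphi$ is bounded. By the implicit function theorem, $V$ is smooth away from $0$ as a function of the real coordinates. For $\theta\in\mathbb S$,
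\[
DV(\theta)[\eta]=\frac{2\operatorname{Re}\theta^*P\eta}{\theta^*P\Gamma P\theta}.
\]

Let $t=V(\xi)\geq1$, $\theta=t^{-H}\xi$ and $\eta=N\theta-\frac12bb^\top P\theta$. By \eqref{gram}, $DV(\theta)[\eta]=-1$. Since $t^{-H}Nt^H=N/t$ and $t^{-H}b=b/t$, for large $t$ we have
\[
V(\Phi(\xi))=tV(\theta+\eta/t)=t-1+O(1/t).
\]
If $V(\xi)$ is bounded, so is $V(\Phi(\xi))$. This proves 2).

For $\xi=0$, property 3) follows from 1). Let now $t=V(\xi)>0$ and $\theta=t^{-H}\xi$, and put $\ell_\xi(\omega)=tDV(\theta)[t^{-H}\omega]$. Fix a small $c_1\in(0,1)$.

If $\wn{\omega}\leq c_1t$, then $|t^{-H}\omega|\leq\sqrt m\,\wn{\omega}/t$. Taylor's formula near $\mathbb S$, applied to $V(\xi+\omega)=tV(\theta+t^{-H}\omega)$, gives 3) and 4). It also gives 5), because on $\{V\geq1\}$ the function $\varphi$ agrees with a function that is smooth away from $0$ and invariant under the maps $t^H$.

If $\wn{\omega}>c_1t$, then 1) and subadditivity give $V(\xi+\omega)+t\leq C\wn{\omega}$. Moreover, $|\ell_\xi(\omega)|\leq Ct(\wn{\omega}/t)^{m+1}$. These bounds give 3) and 4), and 5) holds because $\varphi$ is bounded.
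\end{proof}

\section{Decentralized State Decomposition}\label{s3}

Let $\mathcal D_j=\{i:j\preceq i\}$, and let $E_j$ be the space of states supported on $\mathcal D_j$. By transitivity, $E_j$ is invariant under $A$. Write $A^{(j)},B^{(j)},x^{(j)},u^{(j)}$ for the parts of $A,B,x,u$ indexed by $\mathcal D_j$. A bar places a vector in block $j$ of $E_j$, as in $\bar w_j$.

The first lemma reduces the network to fully actuated components, one for each noise source. Given continuous maps $f_j:E_j\to E_j$, define
\begin{align}
z^j(k+1)&=A^{(j)}z^j(k)+f_j(z^j(k))+\bar w_j(k),\label{comp}\\
u_i(k)&=K_i\Big(x_i(k)-\sum_{j\preceq i}z^j_i(k)\Big),\label{law}
\end{align}
with $z^j(0)=\bar x_j(0)$.

\begin{lemma}\label{le2}
Suppose that each $A_{ii}+B_{ii}K_i$ is Schur. There is a constant $C_0$ such that, whenever $|f_j|\leq\kappa$ for all $j$, the strategy \eqref{law} is $C_0\kappa$-admissible and $|x(k)-\sum_jz^j(k)|\leq C_0\kappa$ on every trajectory.
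\end{lemma}

\begin{proof}
If $j\preceq i$, agent $i$ can recover $w_j(0),\ldots,w_j(k-1)$ from $\mathcal S_i(k)$ by \eqref{sys}. It can therefore compute $z^j(k)$ and \eqref{law}. Let $e=x-\sum_jz^j$ and $K=\operatorname{diag}(K_i)$. Since $z_i^j=0$ unless $j\preceq i$, we have $u=Ke$, and
\[
e(k+1)=(A+BK)e(k)-\sum_jf_j(z^j(k)),\qquad e(0)=0.
\]
The matrix $A+BK$ is block triangular with Schur diagonal blocks. Hence $|e(k)|\leq C\kappa$, which proves both claims.
\end{proof}

\begin{remark}
The noise does not enter $e$ directly, so the input bound holds surely. In this respect $e$ resembles the state of an anti-windup compensator \cite{tk1997}. For a single agent, the controller is $e(k+1)=(A+BK)e(k)-f(x(k)-e(k))$, $u=Ke$, with $e(0)=0$. It is continuous and time-invariant.
\end{remark}

The second lemma bounds the part of the state that no strategy can remove. Fix $j$ and a complex linear functional $\lambda$ on $E_j$. Let $\lambda_s$ be block $j$ of the row vector $\lambda(A^{(j)})^s$, let $w_j'(\cdot)$ be an independent copy of $w_j(\cdot)$, and put
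\begin{align*}
X_s&=\lambda_s\big(w_j(s)-w_j'(s)\big),\\
\beta_T&=\varepsilon\sqrt{n+1}\sum_{s=0}^{T-1}|\lambda(A^{(j)})^sB^{(j)}|.
\end{align*}

\begin{lemma}\label{le3}
Under Assumption \ref{as1}, every $\varepsilon$-admissible strategy satisfies, for $1\leq T\leq k$ and $t>0$,
\begin{align}
&\Prob\big(|\lambda x^{(j)}(k)|>t\big)\geq\frac12\Prob\Big(\Big|\sum_{s<T}X_s\Big|>2t+2\beta_T\Big)\label{lb1}\\
&\qquad\geq\frac18\min\Big\{1,\sum_{s<T}\Prob\big(|X_s|>2t+2\beta_T\big)\Big\},\label{lb2}\\
&\E|\lambda x^{(j)}(k)|\geq c\Big(\sum_{s<T}|\lambda_s|^2\Big)^{1/2}-\beta_T,\label{lb3}
\end{align}
where $c$ depends only on the law of $w_j$.
\end{lemma}

\begin{proof}
An agent outside $\mathcal D_j$ has no leader in $\mathcal D_j$. By induction on time, its state and input are functions of the noises of the agents outside $\mathcal D_j$. Hence
\[
x^{(j)}(k+1)=A^{(j)}x^{(j)}(k)+B^{(j)}u^{(j)}(k)+\bar w_j(k)+g(k),
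\]
where the process $g$ is a function of the noises $w_l$, $l\neq j$. Iterating $T$ times gives
\[
|\lambda x^{(j)}(k)-a-S|\leq\beta_T,\qquad S=\sum_{s<T}\lambda_sw_j(k-1-s).
\]
Here $a$ is a function of $x^{(j)}(k-T)$ and $g$, so it is independent of $S$. Let $S'$ be a copy of $S$ independent of $(a,S)$. Then $S-S'$ has the law of $\sum_{s<T}X_s$, and
\begin{equation}\label{sym}
|S-S'|\leq|a+S|+|a+S'|.
\end{equation}
This proves \eqref{lb1}.

The $X_s$ are independent and symmetric. L\'evy's inequality \cite{lt1991} states that $\Prob(\max_s|X_s|>t)\leq2\Prob(|\sum_sX_s|>t)$. Together with $1-\prod_s(1-p_s)\geq\frac12\min\{1,\sum_sp_s\}$ for $p_s\in[0,1]$, it gives \eqref{lb2}.

Finally, \eqref{sym}, Khintchine's inequality \cite{lt1991} and Jensen's inequality give
\[
\E|a+S|\geq c\,\E\Big(\sum_{s<T}|X_s|^2\Big)^{1/2}\geq c\Big(\sum_{s<T}(\E|X_s|)^2\Big)^{1/2}.
\]
By Assumption \ref{as1}, $\lambda_s\mapsto\E|X_s|$ is a norm on a finite-dimensional space. Thus $\E|X_s|\geq c|\lambda_s|$, and \eqref{lb3} follows.
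\end{proof}

\section{Bounded Control of One Component}\label{s4}

Let $\rho(F)\leq1$ and $0<\delta\leq1$. Define $f(z)$ to be the vector whose stable part is zero and whose coordinates on each critical chain are
\begin{equation}\label{fdef}
\xi(f(z))=\delta\mu\,b\,\varphi\big(\xi(z)/\delta\big).
\end{equation}
This vector is real, because $\varphi$ commutes with conjugation. The map $f$ is continuous, and $|f|\leq C\delta$.

\begin{theorem}\label{th1}
Let $r\geq1$ and $\rho(F)\leq1$. Let $w(k)$ be i.i.d. with zero mean, and let $(F,w)$ satisfy $(M_r)$. For every deterministic $z(0)$, the solution of
\[
z(k+1)=Fz(k)+f(z(k))+w(k)
\]
satisfies $\sup_k\E|z(k)|^r<\infty$. If $z(0)=0$ and the integer $\nu\geq1$ bounds the lengths of the critical chains, then
\begin{equation}\label{up1}
\sup_k\E|z(k)|^r\leq C\delta^{-(2\nu-1)r}.
\end{equation}
If in addition $w$ is Gaussian, then
\begin{equation}\label{up2}
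\sup_k\E\exp\Big(c\big(\delta^{2\nu-1}|z(k)|\big)^{1/\nu}\Big)\leq C.
\end{equation}
The constants do not depend on $\delta$.
\end{theorem}

\begin{proof}
The stable part of $z$ is the output of a Schur system driven by $w$ alone. It is bounded in $L^r$, and it is Gaussian with bounded covariance if $w$ is Gaussian. It remains to treat a critical chain $\xi$ of length $m$. Put $p=mr$ and
\[
\sigma=1/\delta,\quad\zeta(k)=\sigma\xi(z(k)),\quad\omega(k)=\sigma\xi(w(k)).
\]
By \eqref{chain} and \eqref{fdef}, $\zeta(k+1)=\mu\Phi(\zeta(k))+\omega(k)$. Let $V_k=V(\zeta(k))$ and $G_k=1+\wn{\xi(w(k))}$. Then $\wn{\omega(k)}\leq\sigma G_k$ and $\E G_k^{p+1}<\infty$. Write $\E_k$ for the expectation given $w(0),\ldots,w(k-1)$.

Firstly, we bound the drift. By 1)--3) of Lemma \ref{le1},
\[
|V_{k+1}-V_k|\leq C\sigma G_k.
\]
When $V_k$ exceeds a suitable constant, $V(\Phi(\zeta(k)))\geq V_k/2$. Apply 4) at the point $\mu\Phi(\zeta(k))$. The linear term has zero mean and $p+1\geq m+1$, so
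\[
\E_kV_{k+1}-V_k\leq-1+C\Big(\frac{\sigma^2}{V_k}+\frac{\sigma^{m+1}}{V_k^m}\Big).
\]
The right side is at most $-\frac12$ when $V_k\geq C_1\sigma^2$, for a large constant $C_1$. Let $D_k=V_{k+1}-\E_kV_{k+1}$, so that $|D_k|\leq C_2\sigma G_k$. When $V_k<C_1\sigma^2$, we have $V_{k+1}\leq C\sigma^2+D_k$. Hence, for a large constant $C_3$, the process $Y_k=(V_k-C_3\sigma^2)^+$ satisfies in both cases
\begin{equation}\label{lind}
Y_{k+1}\leq\big(Y_k-\tfrac12+D_k\big)^+.
\end{equation}

Secondly, we compare $Y_k$ with a queue. Let $G,G'$ be independent copies of $G_0$, let $\eta$ be an independent symmetric sign, and put
\[
X=C_2\sigma\eta(G+G')-\tfrac12.
\]
Let $D_k'$ be obtained from $D_k$ by replacing $w(k)$ with an independent copy. Given the past, $D_k'$ has mean zero and $D_k-D_k'$ is symmetric. For a convex $\psi\geq0$, the function $t\mapsto\psi(a+t)+\psi(a-t)$ is nondecreasing on $[0,\infty)$. Therefore
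\begin{align*}
\E_k\psi(a+D_k)&\leq\E_k\psi(a+D_k-D_k')\\
&\leq\E\psi\big(a+C_2\sigma\eta(G+G')\big).
\end{align*}
Now let $\psi\geq0$ be convex and nondecreasing on $[0,\infty)$, and put $(\mathcal T\psi)(a)=\E\psi((a+X)^+)$. By \eqref{lind} and the last display, $\E_k\psi(Y_{k+1})\leq(\mathcal T\psi)(Y_k)$. The function $\mathcal T\psi$ is again convex and nondecreasing, so the bound can be iterated. Define
\[
M_0=0,\qquad M_{k+1}=(M_k+X(k))^+,
\]
with independent copies $X(k)$ of $X$. The same recursion started at $Y_0$ stays below $Y_0+M_k$. Consequently,
\begin{equation}\label{dom}
\E\psi(Y_k)\leq\E\psi(Y_0+M_k).
\end{equation}

Thirdly, we bound the moments of the queue, as in the theory of \cite{kw1956}. The variable $M_k$ has the law of $\max_{0\leq l\leq k}\sum_{s<l}X(s)$. Thus $\E M_k^{p+1}$ is finite and nondecreasing in $k$. For $a\geq0$ and real $t$, Taylor's formula gives
\[
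|a+t|^{p+1}\leq a^{p+1}+(p+1)a^pt+C(a^{p-1}t^2+|t|^{p+1}).
\]
Taking $a=M_k$ and $t=X(k)$, and using $\E X=-\frac12$, we obtain
\[
0\leq-\tfrac{p+1}{2}\E M_k^p+C\big(\sigma^2\E M_k^{p-1}+\sigma^{p+1}\big).
\]
Young's inequality and $p+1\leq2p$ give $\E M_k^p\leq C\sigma^{2p}$. By \eqref{dom},
\[
\sup_k\E V_k^p\leq C(V_0^p+\sigma^{2p}).
\]
Moreover, 1) of Lemma \ref{le1} implies
\begin{equation}\label{back}
\delta^{2m-1}|\xi(z(k))|\leq C(1+\delta^2V_k)^m.
\end{equation}
Summing over the chains proves the first assertion and \eqref{up1}.

Finally, let $w$ be Gaussian and $z(0)=0$. Then $G$ has finite exponential moments. For $\alpha=c/\sigma^2$ with $c$ small,
\[
\E e^{\alpha X}=e^{-\alpha/2}\E\cosh\big(\alpha C_2\sigma(G+G')\big)\leq e^{-\alpha/2+C\alpha^2\sigma^2}\leq1.
\]
The maximal inequality for nonnegative supermartingales gives $\Prob(M_k>t)\leq e^{-\alpha t}$, so $\E e^{\alpha M_k/2}\leq2$. By \eqref{dom}, $\E\exp(c\delta^2V_k)\leq C$. By \eqref{back} and $m\leq\nu$,
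\[
\big(\delta^{2\nu-1}|\xi(z(k))|\big)^{1/\nu}\leq C(1+\delta^2V_k).
\]
Subadditivity of $t^{1/\nu}$ and H\"older's inequality combine the chains and the stable part into \eqref{up2}.
\end{proof}

\section{Infinite-Horizon Decentralized Feedback Stabilization}\label{s5}

\subsection{Main Results}

We can now answer the first part of Problem \ref{pr1}.

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold and let $r\geq1$. The LFNS \eqref{sys} is $(r,\varepsilon)$-stabilizable for every $\varepsilon>0$ if and only if, for every agent $j$:
\begin{itemize}
\item[1)] $(A_{jj},B_{jj})$ is stabilizable and $\rho(A_{jj})\leq1$;
\item[2)] $(A^{(j)},\bar w_j)$ satisfies condition $(M_r)$.
\end{itemize}
In that case, \eqref{comp}, \eqref{law} and \eqref{fdef} give a stabilizing strategy. If $a^\top w_j$ is essentially unbounded for every $j$ and every real $a\neq0$, then 1) and 2) are already necessary for $(r,\varepsilon)$-stabilizability at any single $\varepsilon$.
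\end{theorem}

\begin{proof}
`Necessity': Fix $\varepsilon>0$ and an $\varepsilon$-admissible strategy with $\sup_k\E|x(k)|^r<\infty$.

We first prove 1). Let $\lambda_0$ be a left eigenvector of $A_{jj}$ with eigenvalue $\mu$, $|\mu|\geq1$. Extend it by zeros to a functional $\lambda$ on $E_j$. No other agent of $\mathcal D_j$ leads $j$. Hence $\lambda A^{(j)}=\mu\lambda$ and $|\lambda B^{(j)}|=|\lambda_0B_{jj}|$.

If $\lambda_0B_{jj}=0$, then $\beta_k=0$, and \eqref{lb3} gives $\E|\lambda x^{(j)}(k)|\geq c\sqrt k$, a contradiction. By the Hautus test, $(A_{jj},B_{jj})$ is stabilizable.

Suppose that $|\mu|>1$. Then $\beta_k\leq C\varepsilon|\mu|^{k-1}$, with $C$ independent of $\varepsilon$. Keeping only the term $s=k-1$ in \eqref{lb2}, with $T=k$, gives
\begin{multline*}
\Prob\big(|\lambda x^{(j)}(k)|>\varepsilon|\mu|^{k-1}\big)\\
\geq\tfrac18\Prob\big(|\lambda_0(w_j-w_j')|>2(1+C)\varepsilon\big).
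\end{multline*}
The right side does not depend on $k$. It is positive for small $\varepsilon$ by Assumption \ref{as1}, and for every $\varepsilon$ in the unbounded case. This contradicts the moment bound, so 1) holds. No other step restricts $\varepsilon$.

Next we prove 2), with constants that may depend on $\varepsilon$. Since $x(1)-w(0)$ is deterministic, $\E|w_j|^r<\infty$. Let $\xi$ be a critical chain of $A^{(j)}$ of length $m$. Take $\lambda=\xi_m$ and put $\omega=\xi(\bar w_j-\bar w_j')$. By \eqref{chain},
\begin{equation}\label{binom}
\lambda(A^{(j)})^s=\mu^s\sum_{i=0}^{m-1}\binom si\xi_{m-i}.
\end{equation}
Thus $2T^m+2\beta_T\leq C_1T^m$. Also, $|X_s|$ has the law of $|q(s)|$, where
\[
q(s)=\sum_{i=0}^{m-1}\binom si\omega_{m-i}
\]
is a polynomial of degree less than $m$.

Let $T\geq2m$, and suppose that $|q(s)|\leq C_1T^m$ for at least half of the integers $0\leq s<T$. Among these integers we can choose $m$ whose mutual distances are at least $\lfloor T/(2m)\rfloor\geq T/(4m)$. By Lagrange interpolation, the coefficients of $t\mapsto q(Tt)$ are at most $CT^m$ in modulus. Hence $|q^{(i)}|\leq CT^{m-i}$ on $[0,T]$. The $i$th forward difference of $q$ at $0$ equals $\omega_{m-i}$ and is an average of $q^{(i)}$ over $[0,i]$. Therefore $\wn{\omega}\leq C_2T$. Taking the contrapositive and then expectations, we get
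\[
\sum_{s<T}\Prob\big(|X_s|>C_1T^m\big)\geq\frac T2\Prob\big(\wn{\omega}>C_2T\big).
\]
Every random variable $Z$ satisfies
\[
\E|Z|^r\geq\sum_{T\geq1}T^{mr-1}\Prob(|Z|>T^m).
\]
Apply this to $Z=\lambda x^{(j)}(k)$, use \eqref{lb2} for $2m\leq T\leq k$, and let $k\to\infty$. It follows that
\[
\sum_{T\geq2m}T^{mr-1}\min\Big\{1,\frac T2\Prob\big(\wn{\omega}>C_2T\big)\Big\}<\infty.
\]
Since $T^{mr-1}\geq1$, the minimum equals $1$ only finitely often. Hence $\sum_TT^{mr}\Prob(\wn{\omega}>C_2T)<\infty$, that is, $\E\wn{\omega}^{mr+1}<\infty$. By Fubini's theorem, $\E\wn{\xi(\bar w_j)-a}^{mr+1}<\infty$ for some fixed vector $a$. Subadditivity now gives \eqref{mom}.

`Sufficiency': By 1), gains $K_i$ as in Lemma \ref{le2} exist, and $\rho(A^{(j)})\leq1$ for every $j$. Let $f_j$ be the map \eqref{fdef} for $F=A^{(j)}$, with $\delta=\min\{1,c\varepsilon\}$. If $c$ is small enough, Lemma \ref{le2} shows that \eqref{law} is $\varepsilon$-admissible and that
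\begin{equation}\label{sum}
|x(k)|\leq\varepsilon+\sum_j|z^j(k)|.
\end{equation}
By 2) and Theorem \ref{th1}, every $z^j$ is bounded in $L^r$.
\end{proof}

\begin{remark}
For nondegenerate Gaussian noises, 2) is automatic, and 1) is necessary and sufficient at every input bound. With $n=0$, this settles the Jordan block case left open in \cite{crhl2012}. If $n=0$ and $A$ is orthogonal, condition $(M_2)$ reads $\E|w|^3<\infty$. For i.i.d. noise, the fourth moment assumed in \cite{rcmhl2010,crhl2012} can thus be lowered to the third, and no further.
\end{remark}

The next theorem answers the second part of Problem \ref{pr1}.

\begin{theorem}\label{th3}
Let $r\geq1$, let Assumption \ref{as1} and conditions 1), 2) of Theorem \ref{th2} hold, and let $x(0)=0$. Suppose that the largest Jordan block of $A$ on the unit circle has size $\nu\geq1$. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\leq\varepsilon_0$, the strategy of Theorem \ref{th2} satisfies
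\begin{equation}\label{r1}
\sup_k\E|x(k)|^r\leq C\varepsilon^{-(2\nu-1)r},
\end{equation}
whereas every $\varepsilon$-admissible strategy satisfies
\begin{equation}\label{r2}
\liminf_{k\to\infty}\E|x(k)|^r\geq c\,\varepsilon^{-(2\nu-1)r}.
\end{equation}
If the noises are Gaussian, then for all $t\geq1$ we have, respectively,
\begin{align}
\sup_k\Prob\big(|x(k)|>t\varepsilon^{1-2\nu}\big)&\leq Ce^{-ct^{1/\nu}},\label{r3}\\
\liminf_{k\to\infty}\Prob\big(|x(k)|>t\varepsilon^{1-2\nu}\big)&\geq e^{-Ct^{1/\nu}}.\label{r4}
\end{align}
\end{theorem}

\begin{proof}
Each $A^{(j)}$ is a restriction of $A$ to an invariant subspace, so its critical chains have length at most $\nu$. Thus \eqref{r1} follows from \eqref{sum} and \eqref{up1}. Likewise, \eqref{r3} follows from \eqref{sum}, \eqref{up2}, and the inequalities of H\"older and Markov.

For the lower bounds, take a critical chain $\xi$ of $A$ of length $\nu$. The functional $\xi_1$ is nonzero on the block of some agent $j$. Let $\lambda$ be the restriction of $\xi_\nu$ to $E_j$. Formula \eqref{binom} holds with $m=\nu$, and its leading term does not vanish on block $j$. Hence there is $T_0$ such that, for $T\geq T_0$,
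\[
\sum_{s<T}|\lambda_s|^2\geq cT^{2\nu-1},\qquad\beta_T\leq C\varepsilon T^\nu.
\]
By \eqref{lb3}, $\E|\lambda x^{(j)}(k)|\geq T^{\nu-1/2}(c-C\varepsilon\sqrt T)$ for $k\geq T$. Choose $T=\lfloor c_1\varepsilon^{-2}\rfloor$ with $c_1$ small, and then $\varepsilon_0\leq1$ so small that $T\geq T_0$. This gives $\E|x(k)|\geq c\varepsilon^{1-2\nu}$, and Jensen's inequality proves \eqref{r2}.

In the Gaussian case, take $T=\lceil C_1t^{1/\nu}\varepsilon^{-2}\rceil$, where $C_1\geq\max\{1,T_0,|\lambda|\}$. The event $|\lambda x^{(j)}(k)|>\varepsilon T^\nu$ then implies $|x(k)|>t\varepsilon^{1-2\nu}$. The real or the imaginary part of $\sum_{s<T}X_s$ is a centered Gaussian variable with variance at least $cT^{2\nu-1}$. Let $Z$ be standard normal. By \eqref{lb1}, for $k\geq T$ the event has probability at least
\[
\tfrac12\Prob\big(|Z|>C\varepsilon\sqrt T\big)\geq e^{-C(1+\varepsilon^2T)}.
\]
Since $\varepsilon^2T\leq Ct^{1/\nu}$, this proves \eqref{r4}.
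\end{proof}

\subsection{Stabilization Without Communication}

The strategy \eqref{law} requires each follower to know the states of its leaders. Suppose now that agent $i$ receives only
\begin{equation}\label{out}
y_i(k)=C_ix_i(k)+v_i(k).
\end{equation}

\begin{assumption}\label{as2}
The pairs $(w(k),v(k))$ are i.i.d., with zero mean and finite moments of every order. Each $(C_i,A_{ii})$ is detectable.
\end{assumption}

A follower must now treat the influence of its leaders as a disturbance that is large and correlated in time. We will make each leader remove all bias from this disturbance at the critical frequencies.

Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle, and let $\mathcal G_k$ be generated by the noises before time $k$. Let $\mathcal B$ be the class of processes $s$ with $\sup_k\E|s(k)|^q<\infty$ for all $q\geq1$. A process $s\in\mathcal B$, with $s(k)$ measurable with respect to $\mathcal G_{k+1}$, is called \emph{balanced} if for each $\mu\in\Lambda$ it can be written as
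\begin{equation}\label{bal}
s(k)=\psi(k+1)-\mu\psi(k)+\omega(k).
\end{equation}
Here $\psi,\omega\in\mathcal B$, $\psi(k)$ is $\mathcal G_k$-measurable, and $\E[\omega(k)|\mathcal G_k]=0$. This is a martingale--coboundary decomposition of Gordin's type; see \cite{hh1980}.

The noises are balanced, and so are sums and constant linear images of balanced processes. Moreover, let $z(k+1)=Fz(k)+s(k)$, with $F$ Schur, $z(0)$ deterministic and $s$ balanced. Then $z$ is balanced, because $z\in\mathcal B$ and
\begin{equation}\label{filter}
(\mu I-F)z(k)=s(k)-\big(z(k+1)-\mu z(k)\big).
\end{equation}

\begin{lemma}\label{le4}
Let $\rho(F)\leq1$, let the eigenvalues of $F$ on the unit circle lie in $\Lambda$, and let $f$ be given by \eqref{fdef}. If $s$ is balanced and $z(0)$ is deterministic, then the solution of $z(k+1)=Fz(k)+f(z(k))+s(k)$ belongs to $\mathcal B$.
\end{lemma}

\begin{proof}
The stable part clearly belongs to $\mathcal B$. On a critical chain, $\zeta=\xi(z)/\delta$ satisfies
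\[
\zeta(k+1)=\mu\Phi(\zeta(k))+s'(k),
\]
where $s'=\xi(s)/\delta$ is balanced. Write its first coordinate in the form \eqref{bal}, and put $\zeta'=\zeta-b\psi$. Then $\zeta'(k+1)=\mu\Phi(\zeta'(k))+d(k)$, where
\begin{align*}
d(k)={}&\mu b\big[\varphi(\zeta(k))-\varphi(\zeta'(k))\big]+s'(k)\\
&+\mu(I+N)b\psi(k)-b\psi(k+1).
\end{align*}
Thus $d\in\mathcal B$, and its first coordinate is
\[
d_1(k)=\mu\big[\varphi(\zeta(k))-\varphi(\zeta'(k))\big]+\omega(k).
\]

Let $V_k=V(\zeta'(k))$. By Lemma \ref{le1}, the increments $V_{k+1}-V_k$ belong to $\mathcal B$. By 5) of that lemma, $|\E[d_1(k)|\mathcal G_k]|\leq C|\psi(k)|/V_k$ when $V_k\geq2$. In 4), the other coordinates of $d$ and the remainder carry a factor of at most $C/V_k$ when $V_k$ is large. Hence there are a constant $t_0$ and a nonnegative adapted process $\Theta\in\mathcal B$ such that
\[
\E[V_{k+1}|\mathcal G_k]-V_k\leq-1+\Theta_k/V_k\quad\text{if }V_k\geq t_0.
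\]
Put $D_k=V_{k+1}-\E[V_{k+1}|\mathcal G_k]$ and
\[
\Theta_k'=t_0+2\Theta_k+\big|\E[V_{k+1}|\mathcal G_k]-V_k\big|+\tfrac12.
\]
Then $D,\Theta'\in\mathcal B$ and $V_{k+1}\leq\max\{V_k,\Theta_k'\}-\frac12+D_k$.

We finish with a last-exit estimate of the kind used in \cite{pr1999}. Iterating the last inequality gives, for $k\geq1$,
\[
V_k\leq\max_{1\leq T\leq k}\big(Z_T-\tfrac T2\big),\quad Z_T=V_0+\Theta'_{k-T}+\sum_{l=k-T}^{k-1}D_l.
\]
The $D_l$ are martingale differences. For $q\geq2$, the inequalities of Burkholder \cite{hh1980} and Minkowski give $\E|Z_T|^q\leq CT^{q/2}$, uniformly in $k$. Given $p\geq1$, choose $q>2p+2$. Then
\[
\E V_k^p\leq\sum_{T=1}^k(T/2)^{p-q}\,\E|Z_T|^q\leq C\sum_{T\geq1}T^{p-q/2}<\infty.
\]
Thus $\zeta'\in\mathcal B$, and so $\zeta\in\mathcal B$.
\end{proof}

\begin{theorem}\label{th4}
Let Assumption \ref{as2} hold, and let condition 1) of Theorem \ref{th2} hold for every agent. For every $\varepsilon>0$ there are continuous, time-invariant, finite-dimensional controllers, the $i$th using only the output \eqref{out}, such that $|u_i(k)|\leq\varepsilon$ on every trajectory and $\sup_k\E|x(k)|^r<\infty$ for all $r\geq1$ and all $x(0)$.
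\end{theorem}

\begin{proof}
We construct the controllers by induction along the partial order, and show that $x_i$ and $u_i$ are balanced. Assume this for all $j\prec i$. Then $s_i=\sum_{j\prec i}(A_{ij}x_j+B_{ij}u_j)$ is balanced. Choose $K_i,L_i$ such that $A_{ii}+B_{ii}K_i$ and $A_{ii}-L_iC_i$ are Schur. Starting from zero, agent $i$ runs
\begin{align*}
\hat x_i(k+1)&=A_{ii}\hat x_i(k)+B_{ii}u_i(k)+g_i(k),\\
\pi_\mu(k+1)&=\mu\pi_\mu(k)+u_i(k)-K_i\hat x_i(k),\quad\mu\in\Lambda,
\end{align*}
where $g_i=L_i(y_i-C_i\hat x_i)$. The $\pi_\mu$ form an internal model \cite{fw1976} of the critical frequencies. Conjugate values of $\mu$ give conjugate $\pi_\mu$, so the model has a real realization.

The estimation error $\tilde x_i=x_i-\hat x_i$ satisfies
\[
\tilde x_i(k+1)=(A_{ii}-L_iC_i)\tilde x_i(k)+s_i(k)+w_i(k)-L_iv_i(k).
\]
By \eqref{filter}, $\tilde x_i$ is balanced, and hence so is $g_i=L_i(C_i\tilde x_i+v_i)$.

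The vector $\chi=(\hat x_i,(\pi_\mu)_{\mu\in\Lambda})$ is known to agent $i$ and satisfies
\[
\chi(k+1)=F\chi(k)+\hat Bu_i(k)+(g_i(k),0).
\]
The matrix $F$ is block triangular, and each of its eigenvalues is an eigenvalue of $A_{ii}$ or lies in $\Lambda$. The feedback $u_i=K_i\hat x_i$ turns $F$ into the block diagonal matrix with blocks $A_{ii}+B_{ii}K_i$ and $\mu I$, $\mu\in\Lambda$. The values $\mu$ are distinct, and each $\pi_\mu$ has input matrix $I$. By the Hautus test, $(F,\hat B)$ is stabilizable. Choose $\hat K$ with $F+\hat B\hat K$ Schur, let $f$ be the map \eqref{fdef} for $F$, and set
\begin{align*}
e(k+1)&=(F+\hat B\hat K)e(k)-f(\chi(k)-e(k)),\quad e(0)=0,\\
u_i(k)&=\hat Ke(k).
\end{align*}
Then $|e(k)|\leq C\delta$, so $|u_i(k)|\leq\varepsilon$ for small $\delta$. The process $z=\chi-e$ satisfies the equation of Lemma \ref{le4} with $s=(g_i,0)$. Hence $\chi\in\mathcal B$.

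For each $\mu\in\Lambda$, we have $u_i(k)-K_i\hat x_i(k)=\pi_\mu(k+1)-\mu\pi_\mu(k)$. Thus $u_i-K_i\hat x_i$ is balanced. The estimate $\hat x_i$ is the state of the Schur system $A_{ii}+B_{ii}K_i$ driven by $B_{ii}(u_i-K_i\hat x_i)+g_i$, so it is balanced by \eqref{filter}. Therefore $u_i$ and $x_i=\hat x_i+\tilde x_i$ are balanced, which completes the induction.
\end{proof}

\section{Applications in LF-AUV System}\label{s6}

\subsection{The Tracking Error Model}

In \cite{lwq2025}, the nonlinear terms of each AUV are compensated, and the tracking error along each axis is a sampled double integrator. Let $x_i=(p_i,q_i)^\top$, $i=0,1$, be the position and velocity errors along one axis, and let $\tau>0$ be the sampling period. We take
\[
A_{ii}=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad
B_{ii}=\begin{bmatrix}0\\\tau\end{bmatrix},\quad
A_{10}=\begin{bmatrix}0&0\\\alpha&\beta\end{bmatrix},
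\]
with $B_{10}$ arbitrary. The bound $\varepsilon$ applies to the commanded acceleration $u_i$. It does not cover the force used to compensate the nonlinear terms.

\subsection{Decentralized Control with Bounded Acceleration}

Condition 1) of Theorem \ref{th2} holds for all $\alpha,\beta$. The critical chains of $A^{(0)}=A$, written as $(\xi_1,\ldots,\xi_m)$, are as follows.
\begin{itemize}
\item If $\alpha\neq0$: $(\tau^2\alpha q_0,\ \tau(\alpha p_0+\beta q_0),\ \tau q_1,\ p_1)$.
\item If $\alpha=0\neq\beta$: $(\tau\beta q_0,\ \tau q_1,\ p_1)$ and $(\beta p_0-\tau q_1)$.
\item If $\alpha=\beta=0$: $(\tau q_0,\ p_0)$ and $(\tau q_1,\ p_1)$.
\end{itemize}
The matrix $A^{(1)}$ always has the single chain $(\tau q_1,p_1)$.

Let Assumption \ref{as1} hold and take $r=2$. The follower's position and velocity noises must have finite moments of orders $5/2$ and $5$. Table \ref{tab} lists the orders required of the leader's noises. Together these conditions are necessary and sufficient. The last column is the order of the least mean square error as $\varepsilon\to0$, from Theorem \ref{th3}.

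\begin{table}[!ht]
\caption{Moments required of the leader's noise, and least mean square error.}\label{tab}
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Coupling&$\nu$&Position&Velocity&Error\\
\midrule
$\alpha=\beta=0$&2&$5/2$&5&$\varepsilon^{-6}$\\
$\alpha=0\neq\beta$&3&3&7&$\varepsilon^{-10}$\\
$\alpha\neq0$&4&$9/2$&9&$\varepsilon^{-14}$\\
\bottomrule
\end{tabular}
\end{table}

With the Gaussian noises of \cite{lwq2025}, every positive acceleration bound is therefore sufficient. By Theorem \ref{th4}, this remains true if each AUV measures only its own position error, corrupted by Gaussian white noise.

\section{Example}\label{s7}

This example shows that asymmetric information changes the answer. Consider scalar agents $0\prec1\prec\cdots\prec n$ with
\[
x_i(k+1)=x_i(k)+x_{i-1}(k)+u_i(k)+w_i(k),\qquad x_{-1}=0,
\]
under Assumption \ref{as1}, and take $r=2$. Without input bounds, finite noise variances are enough, since $u_i=-x_i$ makes the closed loop nilpotent.

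The matrix $A^{(j)}$ has one critical chain, of length $n-j+1$, and $w_j$ enters its first coordinate. Hence the LFNS is $(2,\varepsilon)$-stabilizable if and only if
\[
\E|w_j|^{2(n-j)+3}<\infty,\qquad j=0,\ldots,n.
\]
This holds at each fixed $\varepsilon$, because the proof of condition 2) does not restrict $\varepsilon$.

A centralized controller is covered by Theorem \ref{th2} with the whole network regarded as one agent. There is then one chain, of length $n+1$, and $w_j$ enters its coordinate $j+1$. The condition becomes
\[
\E|w_j|^{(2n+3)/(j+1)}<\infty,\qquad j=0,\ldots,n.
\]

For $n=1$, let $w_0$ be Gaussian, and let $w_1$ be symmetric with $\Prob(|w_1|>t)=t^{-11/4}$ for $t\geq1$. A centralized controller achieves mean square boundedness at every input bound. Under the leader-follower information structure, no finite input bound is enough. The two exponents reflect two recovery times. An informed leader can help remove a jump of size $R$ in $x_1$ in a time of order $\sqrt R$, whereas the follower alone needs a time of order $R$.

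\section{Conclusion}\label{s8}

For acyclic LFNSs with independent, nondegenerate, zero-mean i.i.d. noises, necessary and sufficient conditions have been obtained for a bounded $r$th moment under arbitrarily small inputs. They allow Jordan blocks of any size on the unit circle, and they identify the extra noise moments that asymmetric information requires. When such a block is present, the order of the least error and the Gaussian tail exponent have also been determined. When all noise moments are finite, detectable local outputs suffice without communication. Convergence of the moments and the optimal constants have not been addressed. Future work includes the exact moment condition without communication, and networks with cycles.

\begin{thebibliography}{99}

\bibitem{hc1972} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, no. 1, pp. 15--22, 1972.

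\bibitem{sl2010} J. Swigart and S. Lall, ``An explicit state-space solution for a decentralized two-player optimal linear-quadratic regulator,'' in \emph{Proc. Amer. Control Conf.}, 2010.

\bibitem{sp2013} P. Shah and P. A. Parrilo, ``$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 12, 2013.

\bibitem{ll2015} A. Lamperski and L. Lessard, ``Optimal decentralized state-feedback control with sparsity and delays,'' \emph{Automatica}, vol. 58, pp. 143--151, 2015.

\bibitem{nl2014} A. Nayyar and L. Lessard, ``Optimal control for LQG systems on graphs---Part I: Structural results,'' arXiv:1408.2551, 2014.

\bibitem{am2020} M. Afshari and A. Mahajan, ``Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise,'' arXiv:2004.11856, 2020.

\bibitem{lwq2025} Y. Luo, W. Wang, and Q. Qi, ``Decentralized estimation and control for leader-follower networked systems with asymmetric information structure,'' arXiv:2509.15467, 2025.

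\bibitem{t1992} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol. 18, no. 3, pp. 165--171, 1992.

\bibitem{ssy1994} H. J. Sussmann, E. D. Sontag, and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 12, pp. 2411--2425, 1994.

\bibitem{yss1997} Y. Yang, E. D. Sontag, and H. J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Syst. Control Lett.}, vol. 30, no. 5, pp. 273--281, 1997.

\bibitem{ne2004} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, no. 2, pp. 413--436, 2004.

\bibitem{rcmhl2010} F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, ``Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 10, pp. 2414--2418, 2010.

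\bibitem{crhl2012} D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, ``On mean square boundedness of stochastic linear systems with bounded controls,'' \emph{Syst. Control Lett.}, vol. 61, no. 2, pp. 375--380, 2012.

\bibitem{hccrl2012} P. Hokayem, E. Cinquemani, D. Chatterjee, F. Ramponi, and J. Lygeros, ``Stochastic receding horizon control with output feedback and bounded controls,'' \emph{Automatica}, vol. 48, no. 1, pp. 77--88, 2012.

\bibitem{sss2012} A. Saberi, A. A. Stoorvogel, and P. Sannuti, \emph{Internal and External Stabilization of Linear Systems with Constraints}. Birkh\"auser, 2012.

\bibitem{k1979} V. I. Korobov, ``A general approach to the solution of the bounded control synthesis problem in a controllability problem,'' \emph{Mat. Sb.}, vol. 109(151), no. 4, pp. 582--606, 1979.

\bibitem{kw1956} J. Kiefer and J. Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol. 27, no. 1, pp. 147--161, 1956.

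\bibitem{tk1997} A. R. Teel and N. Kapoor, ``The $\mathcal L_2$ anti-windup problem: Its definition and solution,'' in \emph{Proc. Eur. Control Conf.}, 1997.

\bibitem{lt1991} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{hh1980} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{pr1999} R. Pemantle and J. S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process. Appl.}, vol. 82, no. 1, pp. 143--155, 1999.

\bibitem{fw1976} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, no. 5, pp. 457--465, 1976.

\end{thebibliography}

\end{document}
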